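# Verifying the Slater Condition in State-constrained Control of the Penrose–Fife Phase-field Model

Claude

*Autonomous unpublished manuscript*

*Mathematics Subject Classification.* 49K20, 49N60, 35K59, 80A22.
*Keywords.* Optimal control, state constraints, Slater condition, phase-field models.

**Abstract**

We derive an optimality system for the Penrose–Fife model with pointwise bounds on both the temperature and the order parameter. Suppose that the latent heat is affine and nonzero, that the initial data satisfy the bounds strictly, and that the outside temperature obeys the temperature bounds. Then the Slater condition holds at every local solution when the heat source ranges over $L^2$, and at every global solution when the source is confined to a sufficiently wide box. In the first case the optimal source belongs to $L^\sigma$ for all $\sigma<5$. For a narrow box the optimality system can fail.

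## 1 Introduction

We study the optimal control of the system

$$\phi_t=\Delta\phi-s_0'(\phi)-\frac{\lambda(\phi)}{T},\tag{1}$$

$$T_t=-\Delta\Big(\frac1T\Big)-\lambda(\phi)\phi_t+v\tag{2}$$

in $Q=\Omega\times(0,t^*)$. The domain $\Omega\subset\mathbb R^3$ is bounded and has a smooth boundary $\Gamma$. With $\Sigma=\Gamma\times(0,t^*)$, the side conditions are

$$\partial_nT=w-T,\qquad\partial_n\phi=0\qquad\text{on }\Sigma,\tag{3}$$

$$\phi(0)=\phi_0,\qquad T(0)=T_0\qquad\text{in }\Omega.\tag{4}$$

This is the model of Penrose and Fife [21] for an order parameter $\phi$ and the absolute temperature $T$, with the physical constants set to one. The controls are the heat source $v$ and the outside temperature $w$. Given $0<K_1<K_2$ and $K_3<K_4$, we require

$$K_1\le T\le K_2,\qquad K_3\le\phi\le K_4\qquad\text{in }Q.\tag{5}$$

Control problems for Penrose–Fife systems without (5) are treated in [22, 18, 12]. The work closest to ours is that of Horn, Sokolowski and Sprekels [16]. They obtain an optimality system under (5) for a bounded convex set of controls with two time derivatives, assuming a Slater condition (S) at the unknown optimal control.

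For state constraints in other parabolic problems we refer to [7, 15, 19] and to the recent paper [8] on reaction–diffusion systems. There the control spaces make the constrained states continuous from the outset, and the usual route to a nonzero cost multiplier is a Slater or stability assumption. Casas and Wachsmuth [10] treat unrestricted $L^2$ controls for semilinear equations, without state constraints.

Our assumptions are the following.

- **(H1)** $s_0$ is of class $C^2$ near $[K_3,K_4]$, and $\lambda(\phi)=a\phi+b$ with $(a,b)\ne(0,0)$.
- **(H2)** $\phi_0\in C^2(\overline\Omega)$, $\partial_n\phi_0=0$ on $\Gamma$, and $T_0\in C^1(\overline\Omega)$. Moreover, $K_1<T_0<K_2$ and $K_3<\phi_0<K_4$ on $\overline\Omega$.

The strict inequalities in (H2) are necessary for (S). Under these assumptions, Theorem 1 recovers the optimality conditions of [16] for much rougher controls, and it dispenses with the assumption (S) in three situations.

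- The source ranges over all of $L^2(Q)$, and $w$ over a closed convex set with $K_1\le w\le K_2$. Then every local solution has $v\in L^\sigma(Q)$ for all $\sigma<5$ and satisfies (S). In this setting even the continuity of $T$ has to be deduced from optimality.
- The source ranges over a sufficiently wide box, $w$ is as before, and a feasible control exists. Then every global solution satisfies (S).
- A convex control set, such as any of those in [16], is thickened in the $v$-variable by a ball of radius $R$. Then, for almost every $R>0$, every global solution satisfies the optimality system.

An example shows that (S) cannot be dropped for all bounded control sets.

The main difficulty is that $\phi$ is steered only through $T$, which is itself constrained and may be at its bounds wherever $\phi$ is. Moreover, the coupling coefficient $\lambda(\phi)$ may change sign. Proposition 4 shows that the two constraints nevertheless never block each other. It needs no condition on the direction of the reaction term at $K_3$ or $K_4$, and no continuity of $T$.

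Several tools are borrowed. The time-integrated stability estimate is customary for this model (cf. [12]), and renormalization is taken from the $L^1$ theory [3]. Proving regularity by comparison with a constraint-preserving perturbation goes back to Brezis and Stampacchia [5]; for the regularity of state-constrained elliptic controls see [9]. The use of almost everywhere differentiability of a value function is due to Clarke [11] (see also [4]).

Section 2 formulates the problem, and Section 3 treats the observation operator. The Slater condition is verified in Section 4. Section 5 is devoted to the regularity of optimal controls, and Section 6 contains the main theorem.

## 2 The Optimal Control Problem

We write $\|\cdot\|_m$ for the norm of $L^m(Q)$, $m'$ for the conjugate exponent, and $Q_t=\Omega\times(0,t)$. Constants may depend on the data and on a bound for $\|w\|_{L^\infty(\Sigma)}$. We modify $s_0'$ and $\lambda$ outside a neighborhood of $[K_3,K_4]$ so that they become $C^1$ functions with compact support, and we put

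$$u=-\frac1T,\qquad u_i=-\frac1{K_i}\ \ (i=1,2),\qquad f(\phi,u)=-s_0'(\phi)+\lambda(\phi)u .$$

We use the linear $W^{2,1}_m$ and Schauder theory [17, 13] freely, together with the embedding $W^{2,1}_m(Q)\subset C(\overline Q)$ for $m>5/2$.

For bounded $u$, the equation $\phi_t-\Delta\phi=f(\phi,u)$ with $\partial_n\phi=0$ and $\phi(0)=\phi_0$ has a unique solution $\phi=\Phi(u)$. On bounded subsets of $L^\infty(Q)$, and for $1<m<\infty$,

$$\|\Phi(u)\|_{W^{2,1}_m}\le C,\qquad\|\Phi(u)-\Phi(\tilde u)\|_{W^{2,1}_m}\le C\|u-\tilde u\|_m.\tag{6}$$

By the implicit function theorem, $\Phi$ extends to a $C^1$ map from an $L^3(Q)$-neighborhood of $u$ into $W^{2,1}_3(Q)$. Its derivative $\psi=\Phi'(u)k$ solves

$$L\psi:=\psi_t-\Delta\psi-f_\phi(\phi,u)\psi=\lambda(\phi)k,\qquad\partial_n\psi=0,\quad\psi(0)=0.\tag{7}$$

For the latent heat term $\ell=\lambda(\phi)\phi_t$, (6) and causality give

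$$\|\ell\|_6\le C,\qquad\|\ell-\tilde\ell\|_{L^2(Q_t)}\le C\|u-\tilde u\|_{L^2(Q_t)}.\tag{8}$$

Let $\mathcal W=L^2(0,t^*;H^1(\Omega))\cap H^1(0,t^*;H^1(\Omega)^*)$. For $g\in L^2(Q)$ and $w\in L^\infty(\Sigma)$, we call $T\in\mathcal W$ a *temperature with data* $(g,w)$ if $K_1/2\le T\le2K_2$, $T(0)=T_0$, and for almost every $t$

$$\langle T_t,\zeta\rangle+\int_\Omega\nabla u\cdot\nabla\zeta=\int_\Omega g\zeta+\int_\Gamma\frac{w-T}{T^2}\,\zeta\qquad\forall\zeta\in H^1(\Omega).\tag{9}$$

Testing with $T$ gives $\|T\|_{\mathcal W}\le C(1+\|g\|_2)$.

A *state* for $(v,w)\in L^2(Q)\times L^\infty(\Sigma)$ is a pair $(\phi,T)$ such that $\phi=\Phi(u)$ and $T$ is a temperature with data $(v-\ell,w)$. The control is *feasible* if it has a state satisfying (5).

**Proposition 1** *Let $T,\tilde T$ be temperatures with data $(g,w)$ and $(\tilde g,w)$. Put $z=\tilde T-T$ and $y=|\tilde u-u|=|z|/(T\tilde T)$.*

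*(a) For $Q'\Subset Q$ we have $\|u\|_{W^{2,1}_2(Q')}\le C(Q')(1+\|g\|_2)$. Moreover, $g=\tilde g$ a.e. on $\{z=0\}$.*

*(b) There is a constant $c_0$ such that, for all $t$ and all $0\le\zeta\in C^1(\overline Q)$,*

$$\int_\Omega|z(t)|\zeta(t)+\int_{Q_t}\big(\nabla y\cdot\nabla\zeta-|z|\zeta_t\big)-c_0\int_0^t\!\!\int_\Gamma y\zeta\le\int_{Q_t}\operatorname{sgn}(z)(\tilde g-g)\zeta.\tag{10}$$

*(c) For all $t$,*

$$\|z\|_{L^2(Q_t)}\le C\int_0^t\|\tilde g-g\|_{L^{6/5}(\Omega)}.\tag{11}$$

*(d) A control has at most one state.*

**Proof:** (a) Take Steklov averages $(\cdot)^h$ in (9) and test with $\eta^2\partial_tu^h$, where $\eta\in C_c^\infty(Q)$. Since $\partial_tT^h\,\partial_tu^h\ge c|\partial_tu^h|^2$, we obtain

$$\|\eta\,\partial_tu^h\|_2\le C(\|g\|_2+\|\nabla u\|_2).$$

Thus $u_t$, $T_t$ and $\Delta u=T_t-g$ are locally in $L^2$, and interior elliptic regularity gives the bound. On $\{z=0\}$ we have $T_t=\tilde T_t$ and $\Delta u=\Delta\tilde u$ a.e.

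(b) Test the difference of the equations with $\sigma_\delta(z)\zeta$, where $\sigma_\delta(z)=\max\{-1,\min\{1,z/\delta\}\}$. From $\nabla(\tilde u-u)=\tilde T^{-2}\nabla z+(\tilde T^{-2}-T^{-2})\nabla T$ we get

$$\sigma_\delta'(z)\nabla z\cdot\nabla(\tilde u-u)\ge-C\sigma'_\delta(z)z^2|\nabla T|^2\ge-C\delta|\nabla T|^2.$$

The boundary flux equals $wu^2+u$, so the two fluxes differ by at most $c_0y$. Letting $\delta\to0$ gives (10).

(c) Choose $\omega$ so large that

$$B(Z,\zeta)=\int_\Omega(\nabla Z\cdot\nabla\zeta+\omega Z\zeta)-c_0\int_\Gamma Z\zeta$$

is coercive on $H^1(\Omega)$. Fix $t_1$, and put $Z(t)=\int_0^ty$ and $D=\int_0^{t_1}|\tilde g-g|$. For $t\le t_1$ and time-independent $0\le\zeta\in H^1(\Omega)$, (10) implies

$$\int_\Omega|z(t)|\zeta+B(Z(t),\zeta)\le\int_\Omega(D+\omega Z(t))\zeta .$$

We insert $\zeta=y(t)=Z_t(t)$ and integrate in time:

$$c\int_{Q_t}y^2+\tfrac12B(Z(t),Z(t))\le\|D\|_{L^{6/5}(\Omega)}\|Z(t)\|_{L^6(\Omega)}+\omega\int_{Q_t}Zy .$$

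The inequalities of Sobolev, Young and Gronwall give (11).

(d) If two states agree up to time $t_0$, then (8) and (11) yield $\|z\|_{L^2(Q_t)}\le C(t-t_0)^{1/2}\|z\|_{L^2(Q_t)}$. Hence they agree on a longer interval. □

Let $\hat\phi\in L^2(\Omega)$, $\hat T\in L^2(Q)$, $\alpha_1,\alpha_2\ge0$ and $\alpha_3,\alpha_4>0$. As in [16], the cost of a control with state $(\phi,T)$ is

$$J(v,w)=\frac{\alpha_1}2\|\phi(t^*)-\hat\phi\|^2_{L^2(\Omega)}+\frac{\alpha_2}2\|T-\hat T\|_2^2+\frac{\alpha_3}2\|v\|_2^2+\frac{\alpha_4}2\|w\|^2_{L^2(\Sigma)}.\tag{12}$$

Let $\mathcal U_{\rm ad}$ be a convex subset of $L^2(Q)\times L^\infty(\Sigma)$.

**Optimal Control Problem (CP)** *Minimize $J(v,w)$ over the feasible controls in $\mathcal U_{\rm ad}$.*

**Remarks:**

- Local solutions are understood with respect to the norm of $L^2(Q)\times L^2(\Sigma)$.
- Both types of potential in [16] are covered. For the logarithmic one, the temperature bounds and the comparison principle keep $\phi$ away from $0$ and $1$. One may therefore take $0<K_3<K_4<1$ without changing the problem.

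**Proposition 2** *Let $\mathcal U_{\rm ad}$ be closed in $L^2(Q)\times L^2(\Sigma)$, have $w$-components bounded in $L^\infty(\Sigma)$, and contain a feasible control. Then every minimizing sequence has a subsequence that converges strongly in $L^2(Q)\times L^2(\Sigma)$ to a solution of (CP). The corresponding temperatures converge in $L^2(Q)$.*

**Proof:** Along a subsequence the controls converge weakly. The temperatures converge weakly in $\mathcal W$, hence strongly in $L^2(Q)$ and $L^2(\Sigma)$. By (6) and (8), the order parameters converge uniformly and the terms $\ell$ converge in $L^2(Q)$. We can therefore pass to the limit in (9) and (5), and the limit is optimal by lower semicontinuity. Since the costs converge to the minimum and $\alpha_3,\alpha_4>0$, the norms of the controls converge too. □

## 3 Differentiability of the Observation Operator

Fix $r\in(5/2,3)$ and define $s$ by $1/s=1/r-1/3$, so that $2/r+3/s<1$. Let

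$$Y=L^r(0,t^*;W^{1,s'}(\Omega)^*),\qquad E=\{\theta\in L^r(0,t^*;W^{1,s}(\Omega)):\theta_t\in Y\},$$

$$E_0=\{\theta\in E:\theta(0)=0\},\qquad X_0=\{\psi\in W^{2,1}_3(Q):\partial_n\psi=0,\ \psi(0)=0\}.$$

Both $L^r(Q)$ and $L^s(\Sigma)$ embed into $Y$, the former densely. The embedding $E\subset C(\overline Q)$ is compact [1].

We need two known results. Let $\kappa$ be measurable and lie between two positive constants. For $F\in Y$, let $\theta\in\mathcal W$ be the weak solution of $\theta_t-\nabla\cdot(\kappa\nabla\theta)=F$, $\theta(0)=0$, with test functions in $H^1(\Omega)$.

- **(R1)** We have $\|\theta\|_{C^\alpha(\overline Q)}\le C\|F\|_Y$, where $\alpha>0$ and $C$ depend on $\kappa$ only through its bounds [20].
- **(R2)** If $\kappa\in C(\overline Q)$, then $F\mapsto\theta$ is an isomorphism from $Y$ onto $E_0$. This is the maximal regularity result of [14], combined with [2].

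At a feasible control with state $(\phi,T)$, the linearization of (1)–(3) is given by

$$\mathcal L_1(\psi,\theta)=L\psi-\frac{\lambda(\phi)}{T^2}\theta,\tag{13}$$

$$\langle\mathcal L_2(\psi,\theta),\zeta\rangle=\int_0^{t^*}\!\langle\theta_t,\zeta\rangle+\int_Q\Big(\nabla\frac\theta{T^2}\cdot\nabla\zeta+(\lambda(\phi)\psi)_t\,\zeta\Big)+\int_\Sigma\frac{2w-T}{T^3}\theta\zeta.\tag{14}$$

**Proposition 3** *Let $(v,w)$ be feasible with $v\in L^r(Q)$. Then $T\in E$, $T$ is Hölder continuous, and $(\mathcal L_1,\mathcal L_2)$ is an isomorphism from $X_0\times E_0$ onto $L^3(Q)\times Y$.*

*On a neighborhood of $(v,w)$ in $L^r(Q)\times L^s(\Sigma)$ there is a $C^1$ map $S$ into $W^{2,1}_3(Q)\times E$ that assigns to each control with bounded second component its state. The derivative $(\psi,\theta)=DS(v,w)(h,k)$ is determined by*

$$\mathcal L_1(\psi,\theta)=0,\qquad\langle\mathcal L_2(\psi,\theta),\zeta\rangle=\int_Qh\zeta+\int_\Sigma\frac{k\zeta}{T^2}.$$

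**Proof:** The function $T-T_0$ solves a linear problem as above, with $\kappa=T^{-2}$ and right-hand side in $Y$. Hence $T$ is Hölder continuous by (R1), and then $T\in E$ by (R2).

Since $L:X_0\to L^3(Q)$ is an isomorphism, we may eliminate $\psi=\Phi'(u)(\theta/T^2)$. The second operator then becomes

$$\theta\mapsto\theta_t-\nabla\cdot(T^{-2}\nabla\theta)+P\theta,$$

where $P:C(\overline Q)\to Y$ is bounded and causal. By (R2) and compactness, this is a Fredholm operator of index zero from $E_0$ to $Y$.

Let $\theta$ be in its kernel and vanish up to time $t_0$. Then $\psi$ also vanishes up to $t_0$. By (R1) and Hölder's inequality,

$$\|\theta\|_{C(\overline Q_t)}\le C\Big(\|\nabla T\|_{L^r(t_0,t;L^s(\Omega))}+(t-t_0)^{1/r-1/3}\Big)\|\theta\|_{C(\overline Q_t)}.$$

So $\theta$ vanishes on a longer interval, and the kernel is trivial.

Finally, with $\ell$ expressed through $\Phi(-1/T)$, the residual of (9) is a $C^1$ map from a neighborhood in $(T_0+E_0)\times L^r(Q)\times L^s(\Sigma)$ into $Y$. The implicit function theorem and Proposition 1(d) complete the proof. □

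The Slater condition of [16] at such a control $(v,w)\in\mathcal U_{\rm ad}$ reads as follows.

**(S)** *There is $(v^0,w^0)\in\mathcal U_{\rm ad}$ with $v^0\in L^r(Q)$ such that $(\phi,T)+DS(v,w)(v^0-v,w^0-w)$ satisfies all inequalities in (5) strictly on $\overline Q$.*

## 4 The Slater Condition

Let $(\phi,T)$ be the state of any feasible control. We do not assume that $T$ is continuous. The contact sets

$$A_j=\{(x,t)\in\overline Q:\phi(x,t)=K_j\},\qquad j=3,4,$$

are compact and do not meet $\{t=0\}$. For $0\le\eta_1,\eta_2\in C_c^\infty(Q)$ put

$$\Theta(u)=\eta_1(u_1-u)+\eta_2(u_2-u).$$

If $\eta_1+\eta_2\le1$ and $0\le\tau\le1$, the map $u\mapsto u+\tau\Theta(u)$ preserves the bounds $u_1\le u\le u_2$.

**Proposition 4** *There are such $\eta_1,\eta_2$, with $\eta_1+\eta_2\le1$, for which $\psi=\Phi'(u)\Theta(u)$ is positive on $A_3$ and negative on $A_4$.*

**Proof:** Let $\mathcal Z$ be the space of functions that belong to $W^{2,1}_m(Q)$ for all $m<\infty$ and satisfy the homogeneous Neumann condition. It contains $e^{\rho t}G(\phi)$ for every smooth $G$ and every $\rho\in\mathbb R$. Supports are taken in $\overline Q$. We assume that the assertion is false and proceed in four steps.

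*Step 1: A degenerate multiplier.* The bound $\eta_1+\eta_2\le1$ is only a normalization. Without it, the functions $\Phi'(u)\Theta(u)$ form a convex cone in $C(A_3\cup A_4)$. This cone misses the open convex cone of functions with the required signs. By separation, there is a measure $\nu=\nu_4-\nu_3\neq0$, with $\nu_j\ge0$ supported in $A_j$, such that $\int\Phi'(u)\Theta(u)\,d\nu\ge0$ for all $\eta_1,\eta_2$.

Approximate $\nu_j$ weakly-$*$ by functions $0\le\nu_{j,n}\in C_c^\infty(Q)$ supported within distance $1/n$ of $A_j$. Let $q_n\in\mathcal Z$ solve

$$-\partial_tq_n-\Delta q_n-f_\phi q_n=\nu_{4,n}-\nu_{3,n},\qquad q_n(t^*)=0.$$

The solution operator of $L$ is compact from $L^6(Q)$ to $C(\overline Q)$. By duality, $q_n\to q$ in $L^{6/5}(Q)$ and, along a subsequence, a.e. The limit satisfies

$$\int_Qq\,L\zeta=\int\zeta\,d\nu\qquad\forall\zeta\in\mathcal Z\text{ with }\zeta(0)=0.\tag{15}$$

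We record two bounds. Testing with the truncation of $q_n$ at height $N$ gives $\int_{\{|q_n|<N\}}|\nabla q_n|^2\le CN$. Next, $q_n$ is the difference of the nonnegative solutions belonging to $\nu_{4,n}$ and $\nu_{3,n}$. By local parabolic estimates, these are uniformly bounded away from $A_4$ and $A_3$, respectively. Thus $q_n$ is uniformly bounded below on compact subsets of $\overline Q\setminus A_3$, and above on compact subsets of $\overline Q\setminus A_4$.

By (7) and (15), $\lambda(\phi)q\,(u_i-u)\ge0$ a.e. for $i=1,2$. In other words,

$$T=K_1\ \text{ a.e. on }\{\lambda(\phi)q>0\},\qquad T=K_2\ \text{ a.e. on }\{\lambda(\phi)q<0\}.\tag{16}$$

We shall prove that $q=0$. Then (15) with $\zeta=t\big(\phi-\frac12(K_3+K_4)\big)$ gives $\nu=0$, which is the desired contradiction.

*Step 2: Splitting the multiplier.* Suppose that $\lambda(c)=0$ for some $c\in[K_3,K_4]$. If $s_0'(c)\ne0$, then $\{\phi=c\}$ is a null set, because $\phi_t-\Delta\phi$ equals both $0$ and $-s_0'(c)$ a.e. on it. If $s_0'(c)=0$ and $c\in\{K_3,K_4\}$, this set is empty by the comparison principle and (H2).

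In the remaining case, $\lambda(c)=s_0'(c)=0$ with $K_3<c<K_4$, we put $U=\overline Q\setminus\{\phi=c\}$. In all other cases we put $U=\overline Q$. Then $\lambda(\phi)\neq0$ a.e. in $U$. By (16),

$$q=q^1+q^2\quad\text{a.e. in }U,\qquad\text{where }q^i=q\,\mathbf 1_{\{T=K_i\}}.$$

We claim that, for $i=1,2$,

$$\int_Qq^i\,L\zeta\ge0\tag{17}$$

whenever $\zeta\in\mathcal Z$, and either $\zeta\ge0$ with support in $U\setminus A_3$, or $\zeta\le0$ with support in $U\setminus A_4$. No initial condition is imposed on $\zeta$.

By symmetry it suffices to treat the first alternative. Choose a smooth $\chi$ with $0\le\chi\le1$ that equals $1$ near $K_i$, and that vanishes near the other temperature bound and on the range of $T_0$. Let $H$ be smooth, odd and concave on $[0,\infty)$, with $H(y)=y$ for $|y|\le1$ and $H'$ of compact support. Put $H_N(y)=NH(y/N)$ and $y_n=H_N(q_n)$.

For large $N$ and $n$ we have $q_n\ge-N$ and $\nu_{3,n}=0$ on the support of $\zeta$. Hence, on this set,

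$$-\partial_ty_n-\Delta y_n\ge H_N'(q_n)f_\phi q_n.$$

We multiply by $\chi(T)\zeta$ and integrate. Using the chain rule in $\mathcal W$, together with $y_n(t^*)=0$ and $\chi(T_0)=0$, we find

$$\int_Q\chi(T)(y_n\zeta_t+\nabla y_n\cdot\nabla\zeta)+\int_0^{t^*}\!\langle T_t,\chi'(T)\zeta y_n\rangle+\int_Q\chi'(T)\zeta\,\nabla T\cdot\nabla y_n\ge\int_Q\chi(T)H_N'(q_n)f_\phi q_n\zeta .$$

As $n\to\infty$, $y_n$ converges to $y=H_N(q)$ boundedly a.e. and weakly in $L^2(0,t^*;H^1(\Omega))$. Almost everywhere on $U\cap\{\chi'(T)\ne0\}$ we have $y=0$, and therefore also $\nabla y=0$. Consequently the third integral tends to zero. So does the second, because $\chi'(T)\zeta y_n$ is bounded in $L^2(0,t^*;H^1(\Omega))$ and tends to zero a.e.

For the same reason, $\chi(T)\nabla y\cdot\nabla\zeta=\nabla(\chi(T)y)\cdot\nabla\zeta$. An integration by parts leads to

$$\int_Q\chi(T)H_N(q)(\zeta_t-\Delta\zeta)\ge\int_Q\chi(T)H_N'(q)f_\phi q\,\zeta .$$

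Since $\chi(T)q=q^i$ a.e. in $U$, the limit $N\to\infty$ gives (17).

*Step 3: Three vanishing criteria.*

**(α)** *Let $U=\overline Q$. If $q^i$ has one sign and vanishes near $A_3$ or near $A_4$, then $q^i=0$.* An empty contact set is allowed here.

Suppose that $q^i=0$ on $\{\phi<K_3+2\delta\}$. Use $\zeta=e^{\rho t}G(\phi)$ in (17), where $G\ge0$ vanishes near $K_3$ and equals $1$ on $[K_3+\delta,\infty)$. This gives

$$\int_Qq^ie^{\rho t}(\rho-f_\phi)\ge0\qquad\text{for every }\rho\in\mathbb R.$$

Taking $|\rho|$ large, with sign opposite to that of $q^i$, we get $q^i=0$. For $A_4$ one uses a nonpositive $\zeta$.

**(β)** *Let $K_3\le c<K_4$, $\{\phi>c\}\subset U$ and $f(c,u_i)\le0$. If $q^i\ge0$ on $\{\phi>c\}$, then $q^i=0$ there. Symmetrically, let $K_3<c\le K_4$, $\{\phi<c\}\subset U$ and $f(c,u_i)\ge0$. If $q^i\le0$ on $\{\phi<c\}$, then $q^i=0$ there.*

Let $G$ be smooth and convex, with $G=0$ on $(-\infty,c+\delta]$ and $G'=1$ on $[c+2\delta,\infty)$. Put $\zeta=e^{-\rho t}G(\phi)$. Where $q^i\ne0$ we have $u=u_i$, so that

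$$L\zeta\le e^{-\rho t}\big(G'(\phi)f(\phi,u_i)-(\rho+f_\phi)G(\phi)\big).$$

Moreover, $f(\phi,u_i)\le C(\phi-c)$ for $\phi>c$. Letting $\delta\to0$ in (17), we obtain

$$(C-\rho)\int_{\{\phi>c\}}q^ie^{-\rho t}(\phi-c)\ge0,$$

with $C$ independent of $\rho$. A large $\rho$ proves the first half. For the second half use $\zeta=-e^{-\rho t}G(2c-\phi)$.

**(γ)** *If $K_3<c<K_4$ and $(\phi-c)q\le0$ a.e., then $q=0$.*

Let $0\le\zeta\in\mathcal Z$ with $\zeta(0)=0$. We show that $\int_Q|q|L\zeta\le0$. If $\zeta$ is supported in $\{\phi>c\}$ or in $\{\phi<c\}$, then by (15) this integral equals $-\int\zeta\,d\nu_4$ or $-\int\zeta\,d\nu_3$. If $\zeta$ is supported in $\{K_3<\phi<K_4\}$, Kato's inequality gives $\int_Q|q_n|L\zeta\le0$ for large $n$, and we pass to the limit. A general $\zeta$ is reduced to these three cases by a partition of unity consisting of smooth functions of $\phi$. Choosing $\zeta$ with $L\zeta=1$ yields $q=0$.

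*Step 4: Conclusion.* Suppose first that $\lambda$ has no zero in $(K_3,K_4)$, so that $U=\overline Q$. We may assume $\lambda>0$ on this interval; otherwise the indices $1$ and $2$ are interchanged in what follows. By (16), $q^1\ge0\ge q^2$.

If $f(K_3,u_1)\ge0$, then $f(K_3,u)\ge0$ a.e., and $A_3$ is empty by the comparison principle and (H2). If $f(K_3,u_1)<0$, then (β) with $c=K_3$ shows that $q^1$ vanishes near $A_4$. In both cases (α) gives $q^1=0$. The same argument, based on the sign of $f(K_4,u_2)$, gives $q^2=0$.

Now let $\lambda(c)=0$ with $K_3<c<K_4$. After the same interchange if necessary, we may assume $a>0$. Then

$$(\phi-c)q^1\ge0\ge(\phi-c)q^2,\qquad f(c,u_1)=-s_0'(c).$$

If $s_0'(c)=0$, both halves of (β) apply, and $(\phi-c)q^1=0$. If $s_0'(c)\ne0$, then $U=\overline Q$ and one half of (β) applies. Thus $q^1$ vanishes on one side of the null set $\{\phi=c\}$ and has one sign on the other, so $q^1=0$ by (α). In either case $(\phi-c)q\le0$, and (γ) gives $q=0$. □

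**Proposition 5** *Let $(v,w)$ be feasible with $v\in L^r(Q)$. Let $\mathcal O$ be the set of $h\in L^r(Q)$ for which $(\psi,\theta)=DS(v,w)(h,0)$ satisfies*

$$\theta>0\text{ on }\{T=K_1\},\quad\theta<0\text{ on }\{T=K_2\},\quad\psi>0\text{ on }A_3,\quad\psi<0\text{ on }A_4.$$

*Then $\mathcal O$ is a nonempty open cone. For each $h\in\mathcal O$ there is $c>0$ such that, for small $\tau>0$, both $(\phi,T)+\tau(\psi,\theta)$ and $S(v+\tau h,w)$ satisfy (5) with margin $c\tau$.*

**Proof:** Now $T$ is continuous. With $\Theta$ from Proposition 4, let

$$\theta^*=T^2\Theta(u)+\varepsilon t\Big(\frac{K_1+K_2}2-T\Big),\qquad\psi^*=\Phi'(u)(\theta^*/T^2).$$

For small $\varepsilon>0$ this pair has the four required signs. The function $\theta^*$ is continuous and vanishes at $t=0$, so it is a uniform limit of elements of $E_0$.

By Proposition 3, the map $h\mapsto\theta$ is the restriction to $L^r(Q)$ of an isomorphism from $Y$ onto $E_0$. Its range is therefore dense in $E_0$. Since $\psi$ depends continuously on $\theta$ in the uniform norm, $\mathcal O$ is nonempty. The remaining assertions follow from the compactness of the contact sets and the differentiability of $S$. □

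## 5 Regularity of Optimal Controls

To apply Proposition 5 to controls in $L^2(Q)$, we must show that optimality improves their integrability. We do this by cutting off the large values of the source and then restoring the state constraints. For $g\in L^2(Q)$ and $M\ge1$, put

$$e(M)=\int_Q(g^2-M^2)^+.$$

Note that $|\{|g|>2M\}|\le e(M)/M^2$.

**Proposition 6** *Let $T$ be a temperature with data $(g,w)$, and let $T$ and $w$ take values in $[K_1,K_2]$. For every $M\ge1$ there are a function $g_M$ with $|g_M|\le\min\{|g|,M\}$ and a temperature $T_M$ with data $(g_M,w)$ such that $K_1\le T_M\le K_2$ and*

$$\|g_M-g\|_m\le C\,e(M)^{1/m}M^{1-2/m},\qquad1\le m\le2.\tag{18}$$

**Proof:** Let $\gamma=\max\{-M,\min\{g,M\}\}$ and $h_\varepsilon(y)=\min\{1,y^+/\varepsilon\}$. Consider (9) for an unknown $T^\varepsilon$, with the source

$$\gamma^+h_\varepsilon(K_2-T^\varepsilon)-\gamma^-h_\varepsilon(T^\varepsilon-K_1).$$

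In the conductivity $(T^\varepsilon)^{-2}$ and in the boundary flux, replace $T^\varepsilon$ by its projection onto $[K_1,K_2]$. Schauder's theorem in $L^2(0,t^*;H^{3/4}(\Omega))$ provides a solution. Since $K_1\le w\le K_2$, testing with $(T^\varepsilon-K_2)^+$ and $(K_1-T^\varepsilon)^+$ shows that $K_1\le T^\varepsilon\le K_2$.

Along a sequence $\varepsilon\to0$, $T^\varepsilon$ converges to some $T_M$ weakly in $\mathcal W$ and a.e. in $Q$ and $\Sigma$. The sources converge weakly-$*$ to $g_M=\vartheta\gamma$ with $0\le\vartheta\le1$. The function $\xi=\gamma-g_M$ satisfies $|\xi|\le M$. It can be positive only where $T_M=K_2$, and negative only where $T_M=K_1$.

Put $z=T_M-T$ and $d=|g-\gamma|$. On $\{z\ne0\}$ we have $\operatorname{sgn}(z)\xi=|\xi|$, and hence

$$\operatorname{sgn}(z)(g_M-g)\le d-|\xi|.$$

On $\{z=0\}$ we have $|\xi|=d$, by Proposition 1(a).

Choose a smooth $\zeta_0>0$ on $\overline\Omega$ with $\partial_n\zeta_0=c_0\zeta_0$, and use $\zeta=e^{-\omega t}\zeta_0$ in (10). The left-hand side is at least $\int_Q(\omega|z|\zeta-y\Delta\zeta)$, which is nonnegative for large $\omega$. It follows that

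$$\|\xi\|_1\le C\|d\|_1\le Ce(M)/M.$$

Finally, $|\xi|^m\le M^{m-1}|\xi|$ and $d^m\le M^{m-2}d(d+M)\le M^{m-2}(g^2-M^2)^+$. These inequalities give (18). □

**Proposition 7** *Let $\bar T$ be the temperature of a feasible control, and let $C_0>0$. There are positive constants $\varepsilon_0,M_0,C$ with the following property. Let $(v,w)$ be feasible, with*

$$K_1\le w\le K_2,\qquad\|v\|_2\le C_0,\qquad\|T-\bar T\|_2\le\varepsilon_0,$$

*and put $g=v-\ell$. Then there are feasible controls $(v^M,w)$, $M\ge M_0$, such that $v^M\to v$ in $L^2(Q)$ as $M\to\infty$, and*

$$J(v^M,w)\le J(v,w)-\frac{\alpha_3}2e(M)+C\big(\|T_M-T\|_r+\|g_M-g\|_{6/5}\big),\tag{19}$$

$$J(v^M,w)\le J(v,w)-\frac{\alpha_3}4e(M)+\frac CM.\tag{20}$$

**Proof:** *Step 1.* Let $\Theta$ be given by Proposition 4 for $\bar u=-1/\bar T$. Let $\tau\to0$ and $u\to\bar u$ in $L^2(Q)$, with $u_1\le u\le u_2$. Since $\Phi$ is $C^1$ on $L^3(Q)$ near $\bar u$,

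$$\Phi(u)\to\Phi(\bar u),\qquad\frac{\Phi(u+\tau\Theta(u))-\Phi(u)}{\tau}\to\Phi'(\bar u)\Theta(\bar u)$$

uniformly on $\overline Q$. Hence there are $\varepsilon_0,c>0$ and $\tau_0\in(0,1]$ such that all controls under consideration satisfy

$$K_3+c\tau\le\Phi(u+\tau\Theta(u))\le K_4-c\tau,\qquad0\le\tau\le\tau_0.\tag{21}$$

*Step 2.* Since $|T_M-T|\le K_2$, (11) and (18) give

$$\|T_M-T\|_r\le C\|T_M-T\|_2^{2/3}\le C\|g_M-g\|_{6/5}^{2/3}\le Ce(M)^{5/9}M^{-4/9}.\tag{22}$$

Here $e(M)\le\|g\|_2^2\le C$. Put

$$\tau=C_1\|T_M-T\|_r,\qquad u_M=-1/T_M,\qquad u^\tau=u_M+\tau\Theta(u_M),\qquad T^\tau=-1/u^\tau .$$

By (6), $\Phi(u^\tau)$ differs from $\Phi(u+\tau\Theta(u))$ by at most $C\|T_M-T\|_r$ in the uniform norm. We fix $C_1\geq1$ so that this is at most $c\tau$, and then $M_0$ so that $\tau\le\tau_0$ for $M\ge M_0$. By (21), the pair $(\Phi(u^\tau),T^\tau)$ satisfies (5).

The differences $u^\tau-u_M=\tau\Theta(u_M)$ and $T^\tau-T_M=\tau\Theta(u_M)/(u_Mu^\tau)$ are supported in a fixed compact subset of $Q$. Thus $T^\tau$ is a temperature with data $(g^\tau,w)$, where

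$$g^\tau=g_M+(T^\tau-T_M)_t-\Delta(u^\tau-u_M).$$

Proposition 1(a) yields $\|g^\tau-g_M\|_2\le C\tau$. Let $\ell^\tau$ be the latent heat term of $\Phi(u^\tau)$, and define $v^M=g^\tau+\ell^\tau$. Then $(v^M,w)$ is feasible.

*Step 3.* We have $\|u^\tau-u\|_r\le C\tau$. By (6) and (8), the two tracking terms change by at most $C\tau$, and $\|v^M-(g_M+\ell)\|_2\le C\tau$. Together with (18) for $m=2$, this shows that $v^M\to v$. Furthermore,

$$\|g_M+\ell\|_2^2-\|g+\ell\|_2^2\le-e(M)+2\|\ell\|_6\|g_M-g\|_{6/5},$$

which proves (19). By (22), the last term of (19) is at most $Ce(M)^{5/9}M^{-4/9}$. Young's inequality gives (20). □

**Proposition 8** *Let $(v,w)$ be a local solution of (CP) for $\mathcal U_{\rm ad}=L^2(Q)\times W_{\rm ad}$, and let $K_1\le w\le K_2$. Then $v\in L^\sigma(Q)$ for every $\sigma<5$.*

**Proof:** Apply Proposition 7 with $\bar T=T$. For large $M$ we have $J(v^M,w)\ge J(v,w)$, so (20) gives $e(M)\le C/M$. Thus $|\{|g|>2M\}|\le CM^{-3}$, and $g\in L^r(Q)$.

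Since $|g_M|\le|g|$, (R1) shows that the functions $a_M=1/(TT_M)$ are bounded in a Hölder space. For $0\le h\in C_c^\infty(Q)$, let $\zeta\ge0$ be the classical solution of

$$-\zeta_t-a_M\Delta\zeta=h,\qquad\partial_n\zeta=c_0\zeta,\qquad\zeta(t^*)=0.$$

Define $m$ by $1/m=1/r+2/5$, and note that $6/5<m<2$. The $W^{2,1}_{r'}$ estimate and the embedding $W^{2,1}_{r'}(Q)\subset L^{m'}(Q)$ give $\|\zeta\|_{m'}\le C\|h\|_{r'}$, uniformly in $M$. With this test function, (10) yields

$$\int_Q|T_M-T|\,h\le\int_Q|g_M-g|\,\zeta .$$

Therefore $\|T_M-T\|_r\le C\|g_M-g\|_m$.

Now (19) and (18) imply $e(M)\le Ce(M)^{1/m}M^{1-2/m}$, that is, $e(M)\le CM^{2-m'}$. Hence $|\{|g|>2M\}|\le CM^{-m'}$. The exponent $r\in(5/2,3)$ was arbitrary, and $m'\to5$ as $r\to5/2$. Since $v=g+\ell$ with $\ell\in L^6(Q)$, the assertion follows. □

## 6 Optimality Conditions

Let $(v,w)\in\mathcal U_{\rm ad}$ be feasible, with $v\in L^r(Q)$ and state $(\phi,T)$. We say that it satisfies the *optimality system* if there are

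- finite measures $\mu_i\ge0$ on $\overline Q$, supported in $\{T=K_i\}$ for $i=1,2$ and in $\{\phi=K_i\}$ for $i=3,4$, and
- an adjoint state $(q,p)\in L^{3/2}(Q)\times L^{r'}(0,t^*;W^{1,s'}(\Omega))$,

such that the following two relations hold with $\mu=\mu_2-\mu_1$ and $\nu=\mu_4-\mu_3$. First, for all $(\psi,\theta)\in X_0\times E_0$,

$$\int_Qq\,\mathcal L_1(\psi,\theta)+\langle\mathcal L_2(\psi,\theta),p\rangle=\alpha_1\int_\Omega(\phi(t^*)-\hat\phi)\psi(t^*)+\alpha_2\int_Q(T-\hat T)\theta+\int\psi\,d\nu+\int\theta\,d\mu.\tag{23}$$

Second, for all $(h,k)\in\mathcal U_{\rm ad}$ with $h\in L^r(Q)$,

$$\int_Q(\alpha_3v+p)(h-v)+\int_\Sigma\Big(\alpha_4w+\frac p{T^2}\Big)(k-w)\ge0.\tag{24}$$

By Proposition 3, (23) has exactly one solution $(q,p)$ for given measures. It is the weak form of the equations

$$-q_t-\Delta q+\Big(s_0''(\phi)+\frac aT\Big)q-\lambda(\phi)p_t=\nu,\qquad-p_t-\frac{\Delta p+\lambda(\phi)q}{T^2}=\alpha_2(T-\hat T)+\mu,$$

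together with their boundary and terminal conditions.

We use the multiplier rule in the following form [6, Theorem 5.2]. Let $\mathcal C$ be a convex subset of a Banach space, let $J$ and $S$ be $C^1$ near $\bar x\in\mathcal C$, and let $\mathcal Y\subset C(\overline Q)^2$ be convex. Suppose that $\bar x$ locally minimizes $J$ subject to $x\in\mathcal C$ and $S(x)\in\mathcal Y$, and that $S(\bar x)+DS(\bar x)(x^0-\bar x)$ is interior to $\mathcal Y$ for some $x^0\in\mathcal C$. Then there is a functional $\Lambda$ in the normal cone of $\mathcal Y$ at $S(\bar x)$ such that

$$DJ(\bar x)(x-\bar x)+\langle\Lambda,DS(\bar x)(x-\bar x)\rangle\ge0\qquad\forall x\in\mathcal C.$$

**Theorem 1** *Assume (H1) and (H2), and let $5/2<r<3$.*

*(i) Let $(v,w)$ be a local solution of (CP) with $v\in L^r(Q)$. If (S) holds, then $(v,w)$ satisfies the optimality system. Condition (S) holds whenever the directions $h\in L^r(Q)$ with $(v+\varepsilon h,w)\in\mathcal U_{\rm ad}$ for some $\varepsilon>0$ are dense in $L^r(Q)$.*

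*In (ii) and (iii), let $W_{\rm ad}$ be a closed convex subset of $\{w\in L^2(\Sigma):K_1\le w\le K_2\}$, and suppose that $L^2(Q)\times W_{\rm ad}$ contains a feasible control.*

*(ii) Let $\mathcal U_{\rm ad}=L^2(Q)\times W_{\rm ad}$. Then (CP) has a solution. For every local solution, $v\in L^\sigma(Q)$ for all $\sigma<5$, $T$ is Hölder continuous on $\overline Q$, and (S) holds. The optimality system is satisfied, with $v=-p/\alpha_3$.*

*(iii) Let $v_c\in L^\infty(Q)$ and $\mathcal U_{\rm ad}=\{v:|v-v_c|\le R\text{ a.e.}\}\times W_{\rm ad}$. There is $R_0$ such that, for every $R\ge R_0$, (CP) has a solution, and every global solution satisfies (S) and the optimality system.*

*(iv) Let $\mathcal U_0\subset L^r(Q)\times L^\infty(\Sigma)$ and $\mathcal B\subset L^r(Q)$ be convex, with $0\in\mathcal B$ and $\bigcup_{R>0}R\mathcal B$ dense in $L^r(Q)$. Let $\mathcal U_{\rm ad}=\mathcal U_0+(R\mathcal B\times\{0\})$. Then, for almost every $R>0$, every global solution of (CP) satisfies the optimality system.*

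**Proof:** (i) Apply the multiplier rule in $L^r(Q)\times L^s(\Sigma)$, with $\mathcal Y$ defined by (5). The normal cone consists of the pairs $(\nu,\mu)$ described above. Let $(q,p)$ solve (23). Inserting $(\psi,\theta)=DS(v,w)(h-v,k-w)$ into (23) turns the inequality of the multiplier rule into (24).

Under the density assumption, one of the admissible directions $h$ lies in the open cone $\mathcal O$ of Proposition 5. Then $(v+\tau h,w)$ verifies (S) for small $\tau>0$.

(ii) This follows from Propositions 2, 8 and 3 and part (i).

(iii) It suffices to prove solvability and (S). For bounded controls, (S) does not depend on $r$, so we take $r=8/3$. Let $j(R)$ be the optimal value, and let $j_\infty$ be that of the problem in (ii).

*Step 1.* Let $(v^*,w^*)$ be a global solution of the problem in (ii). Its cone $\mathcal O$ is open and therefore contains a bounded function $h$. Since $v^*\in L^{14/3}(Q)$, the truncation $v^*_R$ of $v^*$ at height $R/2$ satisfies

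$$\|v_R^*-v^*\|_{8/3}\le CR^{-3/4}.$$

Put $\tau=C_2R^{-3/4}$ with a sufficiently large constant $C_2$. By Proposition 5 and the local Lipschitz continuity of $S$, the control $(v_R^*+\tau h,w^*)$ is feasible and lies in $\mathcal U_{\rm ad}$ for all large $R$. For such $R$, a solution exists by Proposition 2, and

$$j(R)\le j_\infty+CR^{-3/4}.\tag{25}$$

*Step 2.* Suppose that there are $R_n\to\infty$ and global solutions $(v_n,w_n)$ that violate (S). By (25), they form a minimizing sequence for the problem in (ii). By Proposition 2, we may assume that they converge in $L^2(Q)\times L^2(\Sigma)$ to a solution $(\bar v,\bar w)$ of that problem, and that $T_n\to\bar T$ in $L^2(Q)$.

For large $n$, Proposition 7 applies to $(v_n,w_n)$ with constants independent of $n$. The controls it produces cost at least $j_\infty$. Thus (20) and (25) give

$$e_n(M)\le C(R_n^{-3/4}+M^{-1})\le CM^{-3/4},\qquad M_0\le M\le R_n.$$

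In view of (8), it follows that $|\{|v_n|>3M\}|\le CM^{-11/4}$. For $M>R_n\ge\|v_c\|_\infty$ the set on the left is null, so this bound holds for all $M\ge M_0$. Hence $(v_n)$ is bounded in $L^\sigma(Q)$ for some $\sigma>8/3$. By interpolation, $(v_n,w_n)\to(\bar v,\bar w)$ in $L^{8/3}(Q)\times L^s(\Sigma)$.

*Step 3.* By Proposition 5 and density, there is $v^0\in L^\infty(Q)$ such that

$$S(\bar v,\bar w)+DS(\bar v,\bar w)(v^0-\bar v,0)$$

satisfies (5) strictly. Since $S$ is $C^1$, the same is true with $(v_n,w_n)$ in place of $(\bar v,\bar w)$ for large $n$. Moreover, $|v^0-v_c|\le R_n$ for large $n$. Thus (S) holds at $(v_n,w_n)$, a contradiction.

(iv) The optimal value $j(R)\in[0,\infty]$ is nonincreasing in $R$. For almost every $R$, either it is infinite and there is nothing to prove, or $j$ is finite near $R$ and differentiable at $R$. In the latter case there is $C_3$ such that

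$$j(R')+C_3R'\ge j(R)+C_3R\qquad\text{for all }R'\ge R.$$

If $(v,w)$ is a global solution, then $(v,w,R)$ minimizes $J(v',w')+C_3R'$, subject to (5), over the convex set

$$\mathcal C=\{(v',w',R'):R'\ge R,\ (v',w')\in\mathcal U_0+(R'\mathcal B\times\{0\})\}.$$

The open cone $\mathcal O$ contains some $h\in\mathcal B$, and $(v+\tau h,w,R+\tau)\in\mathcal C$ for all $\tau>0$. By Proposition 5, the multiplier rule applies to this enlarged problem. Restricting its inequality to $R'=R$ and arguing as in (i), we obtain the optimality system. □

**Remarks:**

- The control sets of [16] consist of bounded functions, so (i) applies to all of them. In (iv) one may take for $\mathcal U_0$ any of these sets, and for $\mathcal B$ the unit ball of the space $H^2(0,t^*;L^2(\Omega))\cap H^1(0,t^*;H^2(\Omega))$ used there.
- The restriction $K_1\le w\le K_2$ enters only through Proposition 6 and is absent from (i) and (iv). We do not claim that the exponent $5$ is optimal, and the proof gives no explicit value for $R_0$.

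The restrictions on $R$ in (iii) and (iv) cannot be omitted, as the following example shows.

**Example:** Let $s_0(\phi)=\frac14(\phi^2-1)^2$, $\lambda(\phi)=\phi$ and $\phi_0=0$, so that $\phi\equiv0$. Take

$$t^*=1,\quad T_0=2,\quad W_{\rm ad}=\{2\},\quad(K_1,K_2,K_3,K_4)=(\tfrac12,3,-1,1),\quad\alpha_1=\alpha_2=0.$$

Choose $\chi\in C_c^\infty(\Omega)$ with $|\chi|\le1$, $\chi(x_0)=1$ at some point $x_0$, and $\chi=-1$ on a ball $B_0$. Put

$$T^-=2+t\chi,\qquad v^-=T^-_t+\Delta(1/T^-),\qquad v_c=v^-+1,\qquad R=1.$$

Then $(v^-,2)$ is feasible, and the box in (iii) is $v^-\le v\le v^-+2$.

Let $v$ be any feasible source in this box. The continuous function $T-T^-$ solves a linear equation in divergence form with bounded coefficients, homogeneous initial and Robin data, and right-hand side $v-v^-\ge0$. It is therefore nonnegative. It vanishes at $(x_0,1)$, because $T^-(x_0,1)=K_2$. By the weak Harnack inequality [23] it vanishes identically. Hence $v^-$ is the only feasible source in the box, and it is optimal.

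If the optimality system held, (24) would give $p\ge-\alpha_3v^-=\alpha_3$ a.e. in $B_0\times(0,1)$. In (23) take $\psi=0$ and

$$\theta=T^2\zeta(x)\,\frac{(t-1+\varepsilon)^+}{\varepsilon},\qquad0\le\zeta\in C_c^\infty(B_0),\quad\zeta\ne0.$$

The right-hand side is zero, since $1\le T\le2$ on $B_0\times[0,1]$. As $\varepsilon\to0$, the left-hand side equals

$$\frac1\varepsilon\int_{1-\varepsilon}^1\!\int_\Omega T^2\zeta p+o(1)\ \ge\ \alpha_3\int_\Omega\zeta+o(1).$$

This is a contradiction, so the optimality system has no solution for $R=1$.

## References

[1] H. Amann, Linear parabolic problems involving measures, Rev. R. Acad. Cienc. Exactas Fís. Nat. Ser. A Mat. **95** (2001), 85–119.

[2] H. Amann, Maximal regularity for nonautonomous evolution equations, Adv. Nonlinear Stud. **4** (2004), 417–430.

[3] D. Blanchard, F. Murat, Renormalised solutions of nonlinear parabolic problems with $L^1$ data: existence and uniqueness, Proc. Roy. Soc. Edinburgh Sect. A **127** (1997), 1137–1152.

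[4] J. F. Bonnans, E. Casas, An extension of Pontryagin's principle for state-constrained optimal control of semilinear elliptic equations and variational inequalities, SIAM J. Control Optim. **33** (1995), 274–298.

[5] H. Brezis, G. Stampacchia, Sur la régularité de la solution d'inéquations elliptiques, Bull. Soc. Math. France **96** (1968), 153–180.

[6] E. Casas, Boundary control of semilinear elliptic equations with pointwise state constraints, SIAM J. Control Optim. **31** (1993), 993–1006.

[7] E. Casas, Pontryagin's principle for state-constrained boundary control problems of semilinear parabolic equations, SIAM J. Control Optim. **35** (1997), 1297–1327.

[8] E. Casas, K. Chrysafinos, M. Mateos, Optimal control of a class of reaction-diffusion systems with pointwise state constraints, arXiv:2610.08114 (2026).

[9] E. Casas, M. Mateos, B. Vexler, New regularity results and improved error estimates for optimal control problems with state constraints, ESAIM Control Optim. Calc. Var. **20** (2014), 803–822.

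[10] E. Casas, D. Wachsmuth, A note on existence of solutions to control problems of semilinear partial differential equations, arXiv:2203.12996 (2022).

[11] F. H. Clarke, A new approach to Lagrange multipliers, Math. Oper. Res. **1** (1976), 165–174.

[12] P. Colli, G. Marinoschi, E. Rocca, Sharp interface control in a Penrose–Fife model, ESAIM Control Optim. Calc. Var. **22** (2016), 473–499.

[13] R. Denk, M. Hieber, J. Prüss, Optimal $L^p$–$L^q$-estimates for parabolic boundary value problems with inhomogeneous data, Math. Z. **257** (2007), 193–224.

[14] R. Haller-Dintelmann, J. Rehberg, Maximal parabolic regularity for divergence operators including mixed boundary conditions, J. Differential Equations **247** (2009), 1354–1396.

[15] F. Hoppe, I. Neitzel, Optimal control of quasilinear parabolic PDEs with state-constraints, SIAM J. Control Optim. **60** (2022), 330–354.

[16] W. Horn, J. Sokolowski, J. Sprekels, Control problems with state constraints for the Penrose–Fife phase-field model, Preprint, 1995.

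[17] O. A. Ladyzhenskaya, V. A. Solonnikov, N. N. Ural'tseva, *Linear and Quasilinear Equations of Parabolic Type*, Amer. Math. Soc., Providence 1968.

[18] C. Lefter, J. Sprekels, Optimal boundary control of a phase field system modeling nonisothermal phase transitions, Adv. Math. Sci. Appl. **17** (2007), 181–194.

[19] H. Meinlschmidt, C. Meyer, J. Rehberg, Optimal control of the thermistor problem in three spatial dimensions, Part 2: Optimality conditions, SIAM J. Control Optim. **55** (2017), 2368–2392.

[20] H. Meinlschmidt, J. Rehberg, Hölder-estimates for non-autonomous parabolic problems with rough data, Evol. Equ. Control Theory **5** (2016), 147–184.

[21] O. Penrose, P. C. Fife, Thermodynamically consistent models of phase-field type for the kinetics of phase transitions, Physica D **43** (1990), 44–62.

[22] J. Sprekels, S. Zheng, Optimal control problems for a thermodynamically consistent model of phase-field type for phase transitions, Adv. Math. Sci. Appl. **1** (1992), 113–125.

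[23] N. S. Trudinger, Pointwise estimates and quasilinear parabolic equations, Comm. Pure Appl. Math. **21** (1968), 205–226.
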